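\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator{\med}{med}

\title{Optimal Price Oracles for Constant Function Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A price oracle built on constant function market makers (CFMMs) reads several pools over several blocks and turns what it sees into one price. We determine how this should be done to make manipulation as expensive as possible. Our model allows any network of pools with fixed, known convex reachable sets and any compact convex set of possible price histories. The attacker pays the arbitrage loss on every observation, except on some that it controls for free. We construct an oracle for which no manipulation is cheaper than forging a consistent history. If some oracle is always correct when the attacker pays nothing, then so is ours, and among all such oracles it maximizes the cost of every manipulation simultaneously. Otherwise it is optimal up to a shift of the target by the competing oracle's error. For two coins, differentiable value functions, bounded price moves, and at most $k$ free observations, we compute such an oracle to any accuracy in polynomial time. Finally, consider a fixed market with a differentiable value function, observed at constant prices for $m$ blocks, of which $k<m/2$ are free. We characterize when a single price vector can make every false report cost as much as holding it for $m-2k$ blocks, which is the best possible. This can be done for all networks of two-coin pools, and for every smooth, strongly curved market over a small enough price range. For $n$-coin Balancer and Curve pools, the best guarantee tends to $\max\{m-nk,0\}$ blocks as the range grows.
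\end{abstract}

\section{Introduction}
Smart contracts that lend, liquidate, or settle derivatives need prices, and CFMMs supply prices without a trusted party. Angeris and Chitra~\cite{AC} explained why this works. A CFMM is described by a convex set of reachable reserves, its price is a supporting hyperplane of that set, and an arbitrageur does best by making this price agree with the outside market.

An agent with a large enough position in the contract that \emph{reads} the price may be willing to lose money on the CFMM. The quality of an oracle therefore depends on how much such an agent has to lose. That amount depends on the pools, but also on the rule used to read them. This paper finds the best rule.

\paragraph{Averages and medians.}
The cost of moving a single constant product market was studied in~\cite{Uni}. Deployed oracles raise this cost by taking a time-weighted arithmetic or geometric mean of quoted prices~\cite{v3}. Mackinga, Nadahalli, and Wattenhofer~\cite{MNW} showed that an arithmetic mean can be attacked more cheaply in one block than in many. They also showed that an attacker who controls consecutive blocks avoids the loss to arbitrage altogether. Medians have been proposed in response~\cite{MNW,Ormer}.

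\paragraph{Optimal designs.}
Duffie and Dworczak~\cite{DD} and Hernando-Veciana~\cite{HV} study how a financial benchmark should weight transactions when manipulation is costly. The latter finds conditions under which a mean, a median, or a trimmed mean is best.

The closest work is that of M\"uller, Moumeni, and Messaoudi~\cite{MMM}, on constant product pools arranged in parallel or in a star. They show that liquidity weights are optimal among weighted medians, and among weighted means for small distortions. They also show that, in general, no weighted mean is best at all distortions, and note that moving every pool to the target bounds what any weights can achieve. They leave general networks, concentrated liquidity, and sharp bounds over several blocks for future work.

\paragraph{Related techniques.}
Our projection lemma is the Pythagorean inequality for Bregman projections, which also underlies the fact that incoherent forecasts are dominated~\cite{Predd}. Comparing two indistinguishable hypotheses, and combining pairwise estimates by maxima and minima, are ideas from minimax estimation~\cite{DL,JN}. Our use of Helly's theorem follows work on Byzantine vector consensus~\cite{MH,VG}. For quadratic losses, the notion of strength in \S\ref{s:vector} is a reparametrization of the robustness coefficient of~\cite{Allouah}, and we claim no novelty for that case.

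\paragraph{Summary.}
The oracles in this paper combine \emph{reserves} rather than quoted prices. The attacker's loss is affine in the reserves and reachable sets are convex, so reserves can be added and averaged without weakening any guarantee.

In \S\ref{s:optimal} we use this to find the largest cost of manipulation that an exact oracle can have, and one oracle that attains it for all true prices, targets, and attackers at once. In \S\ref{s:examples} we show that means and medians with fixed weights can fall short by an arbitrarily large factor. In \S\ref{s:moving} we give a polynomial time version for a moving price of two coins. In \S\ref{s:vector} we determine, for a fixed market, when one price vector is optimal for all prices at once.

\section{Oracles and the cost of manipulation}
There are $n\ge2$ coins, and coin $n$ is the num\'eraire.

\paragraph{Observations.}
The oracle makes $m$ observations, each of one pool at the end of one block. Observation $e$ has a nonempty closed convex \emph{reachable set} $S_e\subseteq\reals_+^n$, fixed and known to the oracle, and shows reserves $R^e\in S_e$. We call $R=(R^1,\dots,R^m)$ the \emph{state}. For a price vector $c>0$ and $r\in S_e$, define the \emph{value function} and the \emph{loss}
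\[
V_e(c)=\min_{r'\in S_e}c^Tr',\qquad \ell_e(c,r)=c^Tr-V_e(c)\ge0 .
\]
The function $V_e$ is concave and positively homogeneous. Its superdifferential $\partial V_e(c)$ is the nonempty compact set of minimizers~\cite[Cor.~23.5.3]{Rock}. These are the reserves that an optimal arbitrageur may leave behind.

\paragraph{Meaning of the loss.}
Suppose a pool starts a block at $r^0$ and is path deficient in the sense of~\cite{AC}. Then every sequence of trades ends in the set $S_e$ of reserves reachable from $r^0$ by one trade. The right to trade in this block is worth $c^Tr^0-V_e(c)$. An attacker who pays this amount and leaves the pool at $r$ gains $c^T(r^0-r)$ from trading, for a net loss of $\ell_e(c,r)$. If the pool starts with no arbitrage, this is the cost used in~\cite{MMM}.

The least loss at which the pool can be made to look as if the price were $c'$ is
\[
D_e(c,c')=\min_{r\in\partial V_e(c')}\ell_e(c,r).
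\]

\paragraph{Scenarios.}
A \emph{scenario} $c=(c^1,\dots,c^m)$ gives the true price vector at each observation. The possible scenarios form a nonempty compact convex set $K\subseteq(\reals_{++}^n)^m$. Such a set can require that prices be constant over the window, that they move by at most a given factor per block, or that certain coins stay near a peg. The quantity to be reported is any function $q:K\to\reals$, such as the latest log price of a coin or a basket.

\paragraph{Attackers.}
Some observations may cost the attacker nothing, because it owns the pool or can undo its trade before anyone reacts. We fix a nonempty family $\cH$ of subsets of $\{1,\dots,m\}$. The attacker chooses the entire state, but pays only on a set $H\in\cH$ that the oracle does not know. For example, $\cH$ may consist of all sets that omit at most $k$ observations. For any set $G$ of observations, write
\[
L_G(c,R)=\sum_{e\in G}\ell_e(c^e,R^e),\qquad D_G(c,c')=\sum_{e\in G}D_e(c^e,c'^e).
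\]

\paragraph{Oracles.}
An \emph{oracle} is an arbitrary function $O$ from states to real numbers. Its \emph{error} is the largest distortion that can be had for free:
\[
\sup\{|O(R)-q(c)| \mid c\in K,\ H\in\cH,\ L_H(c,R)=0\}.
\]
The oracle is \emph{exact} if its error is zero. The \emph{cost of manipulation}, up or down by $\delta>0$, is
\[
C_O^\pm(c,H,\delta)=\inf\{L_H(c,R)\mid \pm(O(R)-q(c))\ge\delta\},
\]
where $\inf\emptyset=+\infty$.

\subsection{The optimal oracle}\label{s:optimal}

\paragraph{Forgeries.}
One attack works against every oracle. Choose a false scenario $c'\in K$ and a set $H'\in\cH$. For $e\in H'$, put the pool at a point of $\partial V_e(c'^e)$ that attains $D_e(c^e,c'^e)$. For $e\notin H'$, leave it in $\partial V_e(c^e)$. The resulting state satisfies
\begin{equation}\label{e:forgery}
L_{H'}(c',R)=0,\qquad L_H(c,R)=D_{H\cap H'}(c,c').
\end{equation}
It looks exactly like a free attack in scenario $c'$. We define the \emph{cost of forgery} as
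\[
F^\pm(c,H,\delta)=\inf\{D_{H\cap H'}(c,c')\mid c'\in K,\ H'\in\cH,\ \pm(q(c')-q(c))\ge\delta\}.
\]
Call an oracle \emph{certified} if, for all $R$, $c\in K$, and $H\in\cH$, there are $c'\in K$ and $H'\in\cH$ such that $O(R)$ lies in the closed interval between $q(c)$ and $q(c')$, and
\begin{equation}\label{e:cert}
L_H(c,R)\ge D_{H\cap H'}(c,c').
\end{equation}
In words, every attack costs at least as much as some forgery that goes at least as far.

\paragraph{Construction.}
For each set $G$, choose a solution $\hat c_G$ of the convex problem
\begin{equation}\label{e:proj}
\begin{aligned}
&\text{minimize}&& L_G(c,R)\\
&\text{subject to}&& c\in K.
\end{aligned}
\end{equation}
This is a scenario in which the observations in $G$ leave the least arbitrage. Then report
\begin{equation}\label{e:oracle}
O^\star(R)=\max_{H\in\cH}\,\min_{H'\in\cH}\,q(\hat c_{H\cap H'}).
\end{equation}

\paragraph{Theorem 1.}
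{\itshape The following hold for all $c\in K$, $H\in\cH$, $\delta>0$, and both signs.
\begin{enumerate}
\item[(a)] An oracle $O$ with error at most $\eta$ has $C^\pm_O(c,H,\delta)\le F^\pm(c,H,\delta+\eta)$.
\item[(b)] A certified oracle $O$ has $C^\pm_O(c,H,\delta)\ge F^\pm(c,H,\delta)$, and its error is at most twice the error of any other oracle.
\item[(c)] The oracle $O^\star$ is certified.
\end{enumerate}
In particular, if an exact oracle exists, then $O^\star$ is exact, and
\[
C^\pm_{O^\star}=F^\pm\ge C^\pm_O\quad\text{for every exact oracle } O.
\]
In general, $C^\pm_{O^\star}(c,H,\delta+\eta)\ge C^\pm_O(c,H,\delta)$ for every oracle $O$ with error at most $\eta$.}

\paragraph{Projection lemma.}
We first show that any solution $\hat c$ of~\eqref{e:proj} satisfies
\begin{equation}\label{e:pyth}
L_G(c,R)\ge D_G(c,\hat c)\quad\text{for all } c\in K.
\end{equation}
The objective is finite and convex near $K$. Its optimality conditions~\cite[Thm.~27.4]{Rock} give points $\hat R^e\in\partial V_e(\hat c^e)$ such that $\sum_{e\in G}(c^e-\hat c^e)^T(R^e-\hat R^e)\ge0$ for all $c\in K$. Therefore
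\[
L_G(c,R)-L_G(c,\hat R)=\sum_{e\in G}(c^e)^T(R^e-\hat R^e)\ge\sum_{e\in G}(\hat c^e)^T(R^e-\hat R^e)=L_G(\hat c,R)\ge0 .
\]
Since $L_G(c,\hat R)\ge D_G(c,\hat c)$, this gives~\eqref{e:pyth}.

\paragraph{Proof of theorem 1.}
For (a), take any $c'$ and $H'$ that are feasible in the definition of $F^\pm(c,H,\delta+\eta)$, and form the state~\eqref{e:forgery}. The oracle must report within $\eta$ of $q(c')$. So the attack succeeds, at cost $D_{H\cap H'}(c,c')$.

The inequality in (b) is immediate from~\eqref{e:cert}. For the error, suppose that $L_H(c,R)=0$, and let $c'$ and $H'$ be as in~\eqref{e:cert}. Then $D_{H\cap H'}(c,c')=0$, so the state~\eqref{e:forgery} has zero loss under both $(c,H)$ and $(c',H')$. At that state, an oracle with error $\eta$ is within $\eta$ of both $q(c)$ and $q(c')$. Hence $|O(R)-q(c)|\le|q(c')-q(c)|\le2\eta$.

For (c), fix $R$, $c$, and $H$. Let $H_1$ minimize $q(\hat c_{H\cap H'})$ over $H'$, and let $H_2$ attain the outer maximum in~\eqref{e:oracle}. Then
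\[
q(\hat c_{H\cap H_1})\le O^\star(R)\le q(\hat c_{H\cap H_2}).
\]
Take $H'=H_2$ if $O^\star(R)\ge q(c)$, and $H'=H_1$ otherwise. With $c'=\hat c_{H\cap H'}$, the report lies between $q(c)$ and $q(c')$. Losses are nonnegative, so~\eqref{e:pyth} gives
\[
L_H(c,R)\ge L_{H\cap H'}(c,R)\ge D_{H\cap H'}(c,c'),
\]
which completes the proof.

\paragraph{Discussion.}
The oracle does not depend on $c$, $H$, or $\delta$. Among exact oracles there is thus no tradeoff between resisting small and large manipulations. The tradeoff found in~\cite{MMM} comes from restricting the class of rules. Inexact oracles must be considered when honest states do not determine $q$, as happens inside the no-trade band of a pool with fees.

\subsection{Practical examples}\label{s:examples}

\paragraph{Summed reserves.}
Suppose prices are constant and no observation is free. Then $O^\star$ only has to find a price vector $c$ that minimizes
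\[
c^T\sum_eR^e-\sum_eV_e(c).
\]
The second sum is the value function of the aggregate CFMM $\sum_eS_e$ of~\cite{Geo}, and the problem has the form of the dual routing problem of~\cite{Route}. The only thing the oracle needs to record about the state is the sum of the reserves.

\paragraph{Constant product networks.}
Consider one block of a network of fee-less constant product pools, viewed as a graph on the coins. Let $q=\log c_1$, and let $K$ be a large enough box of prices. If pool $e$ joins coins $i$ and $j$, and $c'_i=c_i\exp(u_i)$, then
\[
D_e(c,c')=V_e(c)\left(\cosh\frac{u_i-u_j}{2}-1\right).
\]
Suppose up to $k$ pools are free, and deleting $2k$ pools never separates coin $1$ from coin $n$. Two zero-loss explanations of a state then agree along a path between these coins, so an exact oracle exists. By theorem~1, the best cost of manipulation is
\[
F^+(c,H,\delta)=\min_{H'}\ \min_{u_1=\delta,\ u_n=0}\ \sum_{e=\{i,j\}\in H\cap H'}V_e(c)\left(\cosh\frac{u_i-u_j}{2}-1\right).
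\]
For small $\delta$, the inner minimum is $\Gamma\delta^2/8+O(\delta^4)$. Here $\Gamma$ is the effective conductance between the two coins when each pool in $H\cap H'$ has conductance equal to its value.

\paragraph{Concentrated liquidity.}
Let a two-coin pool hold $x(p)$ of coin~1 at price $p$, so that
\[
D(p,p')=\int_p^{p'}(x(s)-x(p'))\,ds .
\]
Let the true price be $1$, let the price range contain $[1/2,2]$, and let no observation be free.

First take $x(p)=(2-p)_++\eps p^{-1/2}$, observed for $m$ blocks. Any arithmetic or geometric mean with fixed weights reaches $2$ when its heaviest block is moved to the price $2^m$. As $\eps\to0$, the cost of this tends to $1/2$. Moving $O^\star$ to $2$ costs $mD(1,2)\ge m/2$.

Next take two pools in one block, with
\[
x_1(p)=\min\{1,(2-p)_+\}+\eps p^{-1/2},\qquad x_2(p)=(1-p)_++\eps p^{-1/2}.
\]
A median with fixed unequal weights always returns the quote of the same pool. It can be halved (pool~1) or doubled (pool~2) at cost $O(\eps)$. Halving or doubling $O^\star$ costs at least $1/8$.

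\subsection{Moving prices in polynomial time}\label{s:moving}
Formula~\eqref{e:oracle} involves a number of convex problems that is exponential in $k$. We now remove this dependence for a pair of coins. The pools may differ from one observation to the next, and the price may move.

\paragraph{Setting.}
Order the observations $t=1,\dots,m$ by time, and write $c^t=(p_t,1)$. Fix $\rho\ge1$ and $0<a<b$. The scenarios are the paths with
\[
a\le p_m\le b,\qquad p_t/\rho_t\le p_{t-1}\le\rho_tp_t\quad(t=2,\dots,m),
\]
where $\rho_t=1$ if observations $t-1$ and $t$ share a block, and $\rho_t=\rho$ otherwise. (Set $\rho_1=1$.) We want the current log price, $q=\log p_m$. The family $\cH$ consists of all sets that omit at most $k$ observations.

We assume each $V_t$ is differentiable. The amount $x_t(p)$ of coin~1 held after arbitrage at price $p$ is then continuous and nonincreasing, and so is the \emph{shortfall}
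\[
d_t(p)=x_t(p)-R^t_1.
\]
Expanding the definitions gives
\begin{equation}\label{e:three}
\ell_t(p,R^t)=D_t(p,p')+\ell_t(p',R^t)+(p'-p)\,d_t(p').
\end{equation}

\paragraph{The recursion.}
For $p>0$ and $0\le i,j\le k$, let $W_0(p;i,j)=0$ and
\begin{align*}
M_t(p;i,j)&=\rho_t\big(W_{t-1}(\rho_tp;i,j)\big)_+-\rho_t^{-1}\big(-W_{t-1}(p/\rho_t;i,j)\big)_+,\\
W_t(p;i,j)&=\med\big\{M_t(p;i-1,j),\ \ d_t(p)+M_t(p;i,j),\ \ M_t(p;i,j-1)\big\},
\end{align*}
with the conventions $M_t(p;-1,j)=-\infty$ and $M_t(p;i,-1)=+\infty$. One can read $W_t$ as the evidence that the price at time $t$ exceeds $p$, when one side may discard $i$ observations and the other side $j$.

Let $\tilde p$ be a zero of $W_m(\cdot\,;k,k)$ in $[a,b]$. If there is none, let $\tilde p=b$ when this function is positive on $[a,b]$, and $\tilde p=a$ when it is negative.

\paragraph{Theorem 2.}
{\itshape In this setting, the oracle $\log\tilde p$ is certified, so it has all the guarantees of theorem~1. The function $W_m(\cdot\,;k,k)$ is continuous and nonincreasing. One evaluation of it takes $O(m^2(k+1)^2)$ arithmetic operations and evaluations of the $x_t$. Hence $\tilde p$ is found to accuracy $\eps$ by $O(\log((b-a)/\eps))$ steps of bisection.}

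\medskip
The proof is in \S\ref{a:dp}.

\paragraph{Constant prices.}
If $\rho=1$ and $m>2k$, a simpler rule is also certified. Replace $W_m$ by the sum of the shortfalls that remain after dropping the $k$ largest and the $k$ smallest.

To see this, suppose $\tilde p$ exceeds the true price, so that the trimmed sum at $\tilde p$ is nonnegative. Remove from $H$ its $k$ smallest shortfalls. The $i$th smallest shortfall in $H$ is at least the $i$th smallest overall, and the $k$ largest overall are nonnegative. The remaining shortfalls thus have a nonnegative sum, and summing~\eqref{e:three} over them gives~\eqref{e:cert}. The other direction is symmetric. For a single unchanging pool, this rule reports the price at the trimmed mean of the reserves of coin~1.

\paragraph{The cost of having no lag.}
Take a fee-less constant product pool observed once per block, with $k=0$. The oracle is then exact: on every honest path in $K$, it reports the current price with no lag. Suppose the true price is in fact constant, the pool has value $v$, and the target price is in $[a,b]$. The cheapest forgery is a ramp of maximal slope, so
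\[
F^\pm=v\sum_{j=0}^{m-1}\left(\cosh\frac{(\delta-j\log\rho)_+}{2}-1\right).
\]
This is about $v\delta^3/(24\log\rho)$ when $\log\rho\ll\delta\ll1$ and $m\log\rho\ge\delta$. By theorem~1, no oracle without lag does better.

\subsection{Reporting all prices at once}\label{s:vector}
Theorem~1 treats one quantity at a time. The optimal reports for the three exchange rates among three coins need not be consistent with each other. We now ask when one price vector can serve for all quantities.

\paragraph{Setting.}
A fixed market with reachable set $S$ is observed in $m$ blocks. If it is a network, $S$ is the sum of the reachable sets of its pools. The attacker pays on $m-k$ blocks, where $2k<m$. The price vector is constant over the window, and we now write $K\subseteq\{c>0\mid c_n=1\}$ for its compact convex range. We assume the value function $V$ is differentiable on $\reals^n_{++}$ and not affine on $K$.

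A \emph{vector oracle} $\hat c:S^m\to K$ has \emph{strength} $\kappa\ge0$ if
\[
\sum_{t\in H}\ell(c,R^t)\ge\kappa\,D(c,\hat c(R))\quad\text{for all } R,\ c\in K,\ |H|=m-k.
\]
That is, any false report costs at least as much as holding the whole market at the reported prices for $\kappa$ blocks. Let $\kappa^\star$ be the supremum of the attainable strengths. If $\hat c$ has strength $m-2k$, then $q\circ\hat c$ is certified for every $q$ simultaneously.

\paragraph{A test on the value function.}
A \emph{configuration} is a finite family $(z_i,H_i)_{i\in I}$, where each $z_i$ is a positive multiple of a point of $K$ and $|H_i|=m-k$. Let $A_t=\{i\mid t\in H_i\}$, and for $A\subseteq I$ write
\[
z(A)=\sum_{i\in A}z_i,\qquad J(A)=V(z(A))-\sum_{i\in A}V(z_i)\ge0 ,
\]
with $V(0)=0$.

\paragraph{Theorem 3.}
{\itshape In this setting $\kappa^\star\le m-2k$. For $0<\kappa\le m-2k$, a vector oracle of strength $\kappa$ exists if, and only if, every configuration satisfies
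\begin{equation}\label{e:test}
\sum_{t=1}^mJ(A_t)\ge\kappa J(I).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If the market is a network of pools that each trade at most $r\ge2$ coins, then $\kappa^\star\ge m-rk$. In particular, every network of two-coin pools has a vector oracle of strength $m-2k$.
\item[(b)] Suppose $0\notin S$, and $\inf_{R\in S}c^TR=0$ whenever $c\ge0$ has a zero entry. Then $\kappa^\star\to\max\{m-nk,0\}$ as $K$ grows to contain every compact set of prices.
\item[(c)] Suppose $v(p)=V(p,1)$ is twice continuously differentiable, and $Q\preceq-\nabla^2v\preceq\chi Q$ on $K$ for some positive definite $Q$. Then $\kappa^\star\ge m-(1+\chi)k$. If $\chi\le41/40$, there is a vector oracle of strength exactly $m-2k$, for all $n$, $m$, and $k$.
\end{enumerate}}

We prove the criterion and parts (a) and (b) here. Part (c) is proved in \S\ref{a:local}.

\paragraph{Necessity.}
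Let $\hat c$ have any strength $\kappa$, and take a configuration. Put $R^t=\nabla V(z(A_t))$, or any point of $S$ if $A_t$ is empty, and let $\hat R=\nabla V(\hat c(R))$. By homogeneity, $\sum_{t\in H_i}\ell(z_i,R^t)\ge\kappa\,\ell(z_i,\hat R)$ for each $i$. Now sum over $i$. The left side becomes $\sum_tJ(A_t)$, since $z(A_t)^TR^t=V(z(A_t))$. The right side is at least $\kappa J(I)$, since $z(I)^T\hat R\ge V(z(I))$. This is~\eqref{e:test}.

Because $V$ is not affine on $K$, there is a configuration with two members such that $J(I)>0$ and $|H_1\cap H_2|=m-2k$. For it,~\eqref{e:test} says that $\kappa\le m-2k$.

\paragraph{Sufficiency.}
Fix a state $R$. Let $Z$ be the compact convex set of families $z=(z_H)_{|H|=m-k}$ with $z_H\in\reals_+K$ and $\sum_H(z_H)_n=1$. On $S\times Z$, define
\[
\Phi(\hat R,z)=\sum_H\Big(\kappa\,\ell(z_H,\hat R)-\sum_{t\in H}\ell(z_H,R^t)\Big).
\]
This function is continuous, and affine in $\hat R$. It is concave in $z$, because $V(z_H)$ appears with coefficient $m-k-\kappa\ge0$. The nonzero $z_H$ form a configuration, so
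\[
\min_{\hat R\in S}\Phi(\hat R,z)\le\kappa J(I)-\sum_tJ(A_t)\le0 .
\]
For a continuous convex-concave function on convex sets, one of them compact, the infimum and the supremum can be exchanged~\cite{Sion}. Thus $\inf_{\hat R}\max_z\Phi\le0$. The infimum is attained, because prices are positive and $S\subseteq\reals^n_+$ is closed. Taking $z$ with one nonzero member shows that the minimizer satisfies
\begin{equation}\label{e:virtual}
\kappa\,\ell(c,\hat R)\le\sum_{t\in H}\ell(c,R^t)\quad\text{for all } c\in K,\ |H|=m-k.
\end{equation}
Let $\hat c$ minimize $\ell(\cdot,\hat R)$ over $K$. By~\eqref{e:pyth}, $D(c,\hat c)\le\ell(c,\hat R)$, so this report has strength $\kappa$.

\paragraph{Pools with few coins.}
For (a), we may assume $\kappa=m-rk>0$. Reserves and losses add over pools, so it is enough to find $\hat R$ satisfying~\eqref{e:virtual} for a single pool with $r$ coins. Let $X^t\in\reals^{r-1}$ be its reserves of the first $r-1$ of these coins. For each $H$, consider the convex set
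\[
P_H=\Big\{\sum_{t\in H}\lambda_tX^t\ \Big|\ 0\le\lambda_t\le1/\kappa,\ \sum_{t\in H}\lambda_t=1\Big\}.
\]
Any $r$ of the sets $H$ share at least $\kappa$ blocks, so any $r$ of the sets $P_H$ share a point. By Helly's theorem in $\reals^{r-1}$, all of them share a point $\hat X$.

Among the reachable reserves whose first $r-1$ entries are $\hat X$, let $\hat R$ have the least last entry. For each $H$, take weights $\lambda$ that represent $\hat X$ in $P_H$. By convexity, $\sum_t\lambda_tR^t$ is reachable, so it is entrywise at least $\hat R$. Hence $\ell(c,\hat R)\le\sum_{t\in H}\lambda_t\ell(c,R^t)$, which gives~\eqref{e:virtual}.

When $r=2$, the mean of the $X^t$ after dropping the $k$ largest and $k$ smallest lies in every interval $P_H$. The optimal vector oracle then consists of one trimmed mean per pool, followed by one convex problem.

\paragraph{Pools with many coins.}
For (b), choose $H_1,\dots,H_n$ with exactly $\max\{m-nk,0\}$ blocks in common. Let $z_i=e_i+\eps\ones$, where $e_i$ is the $i$th unit vector. This is a configuration once $K$ is large enough. For $c\ge0$, the value $V(c+\eps\ones)$ decreases to $\inf_{R\in S}c^TR$ as $\eps\to0$. So $J(A)\to0$ for every $A\ne I$, while $J(I)\to V(\ones)>0$. Inequality~\eqref{e:test} now gives the upper bound, and part (a) with $r=n$ gives the lower bound.

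\paragraph{Discussion.}
Part (b) applies to fee-less constant mean (Balancer) pools with positive weights. It also applies to the Curve trading function $\alpha\ones^TR-\beta\prod_iR_i^{-1}$ of~\cite{AC}, with $\alpha,\beta>0$. In both cases, a large enough deposit of any one coin buys almost all of the others. Over wide price ranges, each free block therefore costs such a pool $n$ blocks of protection. It costs a network of two-coin pools only two, however many coins the network has.

For $m=3$, $k=1$, and $\kappa=1$, the sufficiency proof uses only three vectors. The test then reduces to Hlawka's inequality for $-V$ on the cone $\reals_+K$:
\[
V(x+y)+V(y+z)+V(x+z)\ge V(x)+V(y)+V(z)+V(x+y+z).
\]

\section{Extensions and future work}

\subsection{Reachable sets that depend on the attack}
With fees, or when liquidity can be added and removed, earlier actions change later reachable sets. Inequality~\eqref{e:cert} holds state by state, so it remains true for the sets that actually occur. The matching upper bound, theorem~1(a), is proved only for fixed sets. Our model also omits gas costs. It covers an attacker who provides liquidity only by declaring the affected observations free, and it would be useful to allow partial rebates.

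\subsection{Computation on general networks}
We have given efficient oracles for any network with a bounded number of free observations, for two coins with any $k$, and for fixed networks of two-coin pools at constant prices with any number $k<m/2$ of free blocks. We do not know whether a certified oracle can be computed in polynomial time on a general network in which any $k$ individual pools may be free.

\subsection{Whether three blocks suffice}
Hlawka's inequality is necessary for strength $m-2k$ to be attainable for all $m$ and $k$. We do not know whether it is sufficient.

\section{Conclusion}
Convexity of the reachable set is what makes an arbitrageur report the right price to a CFMM. It also determines how that report should be read. For fixed convex reachable sets, no exact oracle can make a manipulation cost more than a forgery. Whenever an exact oracle exists, one that works with reserves attains this bound for every true price, target, and attacker. The cost of forgery can therefore be used to measure how well a set of pools secures a price, before any oracle is chosen.

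\appendix
\section{Remaining proofs}

\subsection{The recursion is certified}\label{a:dp}

\paragraph{Monotonicity.}
By induction on $t$, the functions $M_t$ and $W_t$ are finite for $i,j\ge0$, continuous and nonincreasing in $p$, nondecreasing in $i$, and nonincreasing in $j$. In particular $M_t(p;i-1,j)\le M_t(p;i,j-1)$, so
\begin{equation}\label{e:sandwich}
M_t(p;i-1,j)\le W_t(p;i,j)\le M_t(p;i,j-1).
\end{equation}
Computing $W_m(p;k,k)$ needs each $W_t$ only at the prices $p\rho^s$, for integers $|s|\le m$. This gives the operation count.

\paragraph{Building the forgery.}
Fix a true path $p$ and a set $H\in\cH$. If $\tilde p=p_m$, the true scenario is itself a certificate. Suppose $\tilde p>p_m$. Then $\tilde p>a$, so $W_m(\tilde p;k,k)\ge0$.

We build a path $p'$ backward, starting from $p'_m=\tilde p$ with counters $(i,j)=(k,k)$. On reaching time $t$, let $u_t=p'_t-p_t>0$ and $w_t=W_t(p'_t;i,j)$. First we classify observation $t$.
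\begin{itemize}
\item If $t\notin H$, decrease $j$ by one. This happens at most $k$ times.
\item If $t\in H$ and $w_t\le d_t(p'_t)+M_t(p'_t;i,j)$, put $t$ in a set $G$ and keep the counters.
\item Otherwise $w_t\le M_t(p'_t;i-1,j)$, since a median of three numbers is at most the larger of any two. In particular $i\ge1$. \emph{Discard} $t$ and decrease $i$ by one.
\end{itemize}
From now on we use the updated counters and omit them. Let $\mu_t=M_t(p'_t)$. In all three cases, using~\eqref{e:sandwich} in the first,
\begin{equation}\label{e:step}
u_tw_t\le\ones_{t\in G}\,u_td_t(p'_t)+u_t\mu_t .
\end{equation}
If $t=1$, then $\mu_t=0$ and we stop. Otherwise we choose the preceding price.
\begin{itemize}
\item If $W_{t-1}(\rho_tp'_t)>0$, set $p'_{t-1}=\rho_tp'_t$. By monotonicity $\mu_t=\rho_tw_{t-1}>0$. Also $u_{t-1}\ge\rho_tu_t$, because $p_{t-1}\le\rho_tp_t$. So $u_t\mu_t\le u_{t-1}w_{t-1}$.
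\item Otherwise $\mu_t=-\rho_t^{-1}(-W_{t-1}(p'_t/\rho_t))_+\le0$. Set $p'_{t-1}=\max\{p'_t/\rho_t,\,p_{t-1}\}$, so that $0\le u_{t-1}\le u_t/\rho_t$. If $u_{t-1}>0$, then $u_t\mu_t\le-u_{t-1}(-w_{t-1})_+\le u_{t-1}w_{t-1}$. If $u_{t-1}=0$, stop, and let $p'$ agree with $p$ at all earlier times.
\end{itemize}
Each $p'_{t-1}$ lies in $[p'_t/\rho_t,\rho_tp'_t]$, so $p'$ is a scenario.

\paragraph{The certificate.}
We have $u_t\mu_t\le0$ at the last step, and $u_t\mu_t\le u_{t-1}w_{t-1}$ at every other step. Summing~\eqref{e:step} gives
\[
\sum_{t\in G}(p'_t-p_t)\,d_t(p'_t)\ge u_mw_m\ge0 .
\]
By~\eqref{e:three}, $L_H(p,R)\ge L_G(p,R)\ge D_G(p,p')$. Let $H'$ be the set of observations that were not discarded. At most $k$ were discarded, so $H'\in\cH$. Every $t\in(H\cap H')\setminus G$ is earlier than the last step and has $p'_t=p_t$. Hence $D_G(p,p')=D_{H\cap H'}(p,p')$, which proves~\eqref{e:cert}.

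\paragraph{The other direction.}
If $\tilde p<p_m$, then $w_m\le0$ and we keep $u_t<0$. Now $t\notin H$ decreases $i$. An observation $t\in H$ joins $G$ if $w_t\ge d_t(p'_t)+M_t(p'_t;i,j)$; otherwise it is discarded and decreases $j$. Multiplying by $u_t<0$ again gives~\eqref{e:step}.

If $W_{t-1}(p'_t/\rho_t)<0$, set $p'_{t-1}=p'_t/\rho_t$, so that $\mu_t=w_{t-1}/\rho_t<0$ and $u_{t-1}\le u_t/\rho_t$. Otherwise $\mu_t=\rho_t(W_{t-1}(\rho_tp'_t))_+\ge0$. Set $p'_{t-1}=\min\{\rho_tp'_t,\,p_{t-1}\}$, so that $\rho_tu_t\le u_{t-1}\le0$, and stop if $u_{t-1}=0$. The same bounds on $u_t\mu_t$ follow, and the certificate is obtained as before.

\subsection{Markets with nearly constant curvature}\label{a:local}
We verify~\eqref{e:test} under the hypotheses of theorem~3(c). Write $\eps=\chi-1$.

\paragraph{Reduction.}
Scale a configuration so that $\Prob(i)=(z_i)_n$ is a probability distribution on $I$. Then $z_i/\Prob(i)$ is a random point of $K$. Write it as $(\bar p+X,1)$, with $\E X=0$. If $X=0$ there is nothing to prove. Use the Euclidean structure $|x|^2=x^TQx/2$, and multiply $V$ and $Q$ by a constant so that $\E|X|^2=1$. Let
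\[
h(x)=v(\bar p)+\nabla v(\bar p)^Tx-v(\bar p+x),\qquad g(x)=h(x)/|x|^2,\qquad g(0)=1.
\]
On the convex set where $(\bar p+x,1)\in K$, the function $h(x)-|x|^2$ has Hessian between $0$ and $2\eps$ times the identity, and it vanishes to first order at $0$. It therefore lies in $[0,\eps|x|^2]$ and has gradient of norm at most $2\eps|x|$. Hence
\begin{equation}\label{e:g}
1\le g\le1+\eps,\qquad|\nabla g(x)|\le4\eps/|x|\quad(x\ne0).
\end{equation}
Let $\mu=\E h(X)=J(I)\ge1$ and $\phi(A)=\Prob(A)\,h(\E[X\mid A])$, with $\phi(\emptyset)=0$. Then $J(A)=\E[h(X)\ones_A]-\phi(A)$. Each outcome lies in $m-k$ of the events $A_t$, so
\[
\sum_tJ(A_t)=(m-k)\mu-\sum_t\phi(A_t).
\]
Suppose we find a random variable $\sigma\ge0$ such that
\begin{equation}\label{e:density}
\phi(B^c)\le\E[\sigma\ones_B]\quad\text{for every event } B.
\end{equation}
Then $\sum_t\phi(A_t)\le k\,\E\sigma$. So we need $\E\sigma\le\chi\mu$ for the first claim, and $\E\sigma\le\mu$ for the second.

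\paragraph{Splits.}
Inequality~\eqref{e:density} is trivial if $B$ is empty or all of $I$. For any other $B$, let $o_B=\sqrt{\Prob(B)/\Prob(B^c)}$, and let $\xi_B$ equal $1/o_B$ on $B$ and $-o_B$ off $B$. This variable has mean $0$ and variance $1$. For every $Y$ with mean zero,
\begin{equation}\label{e:cond}
\E[Y\mid B]=\E[\xi_BY]/o_B,\qquad\E[Y\mid B^c]=-o_B\,\E[\xi_BY].
\end{equation}
Write $T\xi=\E[\xi X]$. By Bessel's inequality, $\sum_j|T\xi_j|^2\le1$ for orthonormal $\xi_j$. Put
\[
\omega_B=1-|T\xi_B|^2\in[0,1],\qquad x_B=\E[X\mid B^c]=-o_BT\xi_B .
\]
Then $\phi(B^c)=\Prob(B)(1-\omega_B)g(x_B)$, and~\eqref{e:density} becomes
\begin{equation}\label{e:goal}
(1-\omega_B)\,g(x_B)\le\E[\sigma\mid B].
\end{equation}
The constant $\sigma=\chi$ satisfies this, which proves the first claim.

\paragraph{Choice of $\sigma$.}
Now let $\eps\le1/40$. Let $N$ be a nontrivial event that minimizes $\omega_N$, and define
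\[
\sigma=\omega_N+(1-\omega_N)\big(g(x_N)\ones_N+g(x_{N^c})\ones_{N^c}\big)\ge1 .
\]
This definition is symmetric in $N$ and $N^c$. We have $\E\sigma=\omega_N+\phi(N^c)+\phi(N)$. The number $\omega_N$ is the mean conditional variance of $X$ given the partition $\{N,N^c\}$. Jensen's inequality for the convex function $h(x)-|x|^2$, applied on $N$ and on $N^c$, therefore gives $\E\sigma\le\mu$.

It remains to prove~\eqref{e:goal}. Write $\omega=\omega_B\ge\omega_N$. If $\omega\ge\eps$, the left side is at most $(1-\eps)(1+\eps)\le1$ and we are done. So assume $\omega<\eps$.

\paragraph{The two splits are close.}
Exchange $N$ and $N^c$ if necessary, so that $s=\E[\xi_B\xi_N]\ge0$. If $s=1$, then $B=N$ and~\eqref{e:goal} is clear. Otherwise, the variables $\xi_\pm=(\xi_B\pm\xi_N)/\sqrt{2\pm2s}$ are orthonormal, and
\[
2-2\omega\le|T\xi_B|^2+|T\xi_N|^2=(1+s)|T\xi_+|^2+(1-s)|T\xi_-|^2\le1+s .
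\]
Thus $1-s\le2\omega$ and $1-s^2\le4\omega$. Write $\xi_B=s\xi_N+\sqrt{1-s^2}\,\xi'$, where $\xi'$ is a unit vector orthogonal to $\xi_N$. Since $|T\xi'|^2\le\omega_N\le\omega$,
\[
|T\xi_B-T\xi_N|\le2\omega+\sqrt{4\omega}\sqrt{\omega}=4\omega .
\]
Next,~\eqref{e:cond} with $Y=\xi_N$ gives
\[
\frac{s}{o_B}=\frac1{o_N}-\Prob(N^c\mid B)\Big(\frac1{o_N}+o_N\Big).
\]
In particular $s\le o_B/o_N$ and, by symmetry, $s\le o_N/o_B$. The same identity now shows that
\[
\Prob(N^c\mid B)\le1-s\,o_N/o_B\le1-s^2\le4\omega .
\]

\paragraph{Completing the proof.}
We have $\sigma\ge g(x_N)-\eps\omega$ on $N$, and $\sigma\ge1\ge g(x_N)-\eps$ off $N$. Hence
\[
\E[\sigma\mid B]\ge g(x_N)-5\eps\omega .
\]
Since $|T\xi_B|\le|T\xi_N|$ and $\omega<1/40$,
\[
\frac{|x_B-x_N|}{|x_N|}\le\Big(\frac1s-1\Big)+\frac{4\omega}{\sqrt{1-\omega}}\le6.2\,\omega\le0.155 .
\]
So every point of the segment from $x_N$ to $x_B$ has norm at least $0.845|x_N|$. By~\eqref{e:g},
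\[
g(x_B)\le g(x_N)+\frac{4\cdot6.2}{0.845}\,\eps\omega\le g(x_N)+30\eps\omega .
\]
Finally, since $g\ge1$ and $35\eps\le1$,
\[
(1-\omega)g(x_B)\le g(x_N)+30\eps\omega-\omega\le g(x_N)-5\eps\omega\le\E[\sigma\mid B].
\]
This proves~\eqref{e:goal}, and with it theorem~3(c).

\begin{thebibliography}{99}
\bibitem{AC} G.~Angeris and T.~Chitra. Improved price oracles: Constant function market makers. arXiv:2003.10001, 2020.
\bibitem{Uni} G.~Angeris, H.-T.~Kao, R.~Chiang, C.~Noyes, and T.~Chitra. An analysis of Uniswap markets. arXiv:1911.03380, 2019.
\bibitem{v3} H.~Adams, N.~Zinsmeister, M.~Salem, R.~Keefer, and D.~Robinson. Uniswap v3 core. Whitepaper, 2021.
\bibitem{MNW} T.~Mackinga, T.~Nadahalli, and R.~Wattenhofer. TWAP oracle attacks: Easier done than said? In \emph{IEEE International Conference on Blockchain and Cryptocurrency}, 2022.
\bibitem{Ormer} D.~Bai, J.~Cao, Y.~Cao, L.~Wen, and M.~Stojmenovic. Ormer: A manipulation-resistant and gas-efficient blockchain pricing oracle for DeFi. arXiv:2410.07893, 2024.
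\bibitem{DD} D.~Duffie and P.~Dworczak. Robust benchmark design. \emph{Journal of Financial Economics}, 142, 2021.
\bibitem{HV} \'A.~Hernando-Veciana. From means to medians: Optimal benchmark design. arXiv:2506.22142, 2025.
\bibitem{MMM} S.~M\"uller, N.~Moumeni, and A.~Messaoudi. Cost of manipulation in AMM-based oracles. arXiv:2606.03548, 2026.
\bibitem{Predd} J.~Predd, R.~Seiringer, E.~Lieb, D.~Osherson, H.~V.~Poor, and S.~Kulkarni. Probabilistic coherence and proper scoring rules. \emph{IEEE Transactions on Information Theory}, 55, 2009.
\bibitem{DL} D.~Donoho and R.~Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 1991.
\bibitem{JN} A.~Juditsky and A.~Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Information and Inference}, 9, 2020.
\bibitem{MH} H.~Mendes and M.~Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. In \emph{ACM Symposium on Theory of Computing}, 2013.
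\bibitem{VG} N.~Vaidya and V.~Garg. Byzantine vector consensus in complete graphs. arXiv:1302.2543, 2013.
\bibitem{Allouah} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. arXiv:2302.01772, 2023.
\bibitem{Rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Geo} G.~Angeris, T.~Chitra, T.~Diamandis, A.~Evans, and K.~Kulkarni. The geometry of constant function market makers. arXiv:2308.08066, 2023.
\bibitem{Route} T.~Diamandis, M.~Resnick, T.~Chitra, and G.~Angeris. An efficient algorithm for optimal routing through constant function market makers. arXiv:2302.04938, 2023.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.
\end{thebibliography}

\end{document}
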